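\documentclass{article}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\LARGE Exact Worst-Case Accuracy of the Gini Covariance\\[1ex] Matrix and its Fixed-Point Iterates}

\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abbreviated Title:} Iterated Gini Covariance Matrices

\begin{center}\textbf{Abstract}\end{center}

The sample Gini covariance matrix (GCM) is, up to a factor, the first iterate of a fixed-point algorithm that starts at the identity and converges to an affine equivariant version. We show that the $\sqrt n$-consistency of its principal components cannot be made uniform, and that no fixed number of iterations repairs this. Consider normal samples in a fixed dimension $d\ge3$, with consecutive eigenvalues that differ by a factor of at least two. The worst-case eigenvector error of the GCM has exact order $1/\log n$. That of the second iterate has order $1/(\log n\log\log n)$, and each further step gains one more iterated logarithm. We determine the order jointly in the sample size, the number of steps and the condition number. The number of steps needed for $\sqrt n$ accuracy over the whole class is asymptotic to $\log n/\{2\log(d+2)\}$. For elliptical distributions with a density, finite second moments and distinct eigenvalues, again with $d\ge3$, we also obtain sharp bounds on the asymptotic variances of the eigenvectors. They are the same for every finite number of steps. At the normal model the worst-case efficiency is $\sqrt3/2$, against more than $0.98$ for the limit of the algorithm.

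\section{Introduction}

The Gini mean difference $\E|X_1-X_2|$ measures spread under a first moment assumption alone. At the normal model it gives up only about two percent of the efficiency of the standard deviation (Gerstenberger and Vogel, 2015). Dang, Sang and Weatherall (2016), cited below as DSW, carried it to higher dimensions in two ways. Their Gini covariance matrix (GCM) is explicit and orthogonally equivariant. Its transformation-retransformation (TR) version is affine equivariant and is computed by a fixed-point algorithm, each step of which visits all pairs of observations. DSW showed that the GCM has the eigenvectors of the scatter matrix at elliptical distributions, and proposed it for principal component analysis. They proved $\sqrt n$-consistency of both estimators and tabulated efficiencies of the TR version.

Started at the identity, as DSW suggest, the algorithm produces the GCM in its first step. In this paper we ask how many of the remaining steps can be omitted. We take normal data in dimension $d\ge3$ with well separated eigenvalues, for which the sample covariance matrix and the TR version estimate all eigenvectors with error $O_P(n^{-1/2})$ uniformly. For fixed $k$, the worst-case error of the $k$th iterate turns out to have exact order
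\[
\frac{1}{\log n\cdot\log\log n\,\cdots\,\log^{(k)}n},
\]
where $\log^{(k)}$ is the $k$-fold logarithm. Theorem \ref{thm:main} gives matching upper and lower bounds for all $k$, including $k$ that grows with $n$, and for every bound on the condition number. Theorem \ref{thm:eff} is its counterpart at a fixed elliptical distribution. It gives the worst-case asymptotic variance, which is the same after any finite number of steps.

The closest earlier result is that of Magyar and Tyler (2014). They proved by a likelihood argument that Tyler's estimator asymptotically dominates the spatial sign covariance matrix, and that the relative efficiency can approach zero. Croux {\em et al.} (2002) computed eigenvector efficiencies of sign and rank covariance matrices. Croux {\em et al.} (2010) and Taskinen {\em et al.} (2010) studied sign and rank iterations stopped after $k$ steps. The limit theory in these papers keeps the distribution fixed, so it cannot detect the rates above. Han and Liu (2018) gave finite sample upper bounds for the spatial Kendall's tau matrix, which control eigenvectors through absolute eigenvalue gaps. Finally, the iteration of DSW is the one that computes $\ell_1$ Lewis weights, applied to the pairwise differences. Cohen and Peng (2015) showed that it contracts by a factor $1/2$. We use their argument, but contraction alone gives neither a lower bound nor the right order.

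Section 2 introduces the iterates and describes one step of the algorithm at the population level. Section 3 presents the finite sample rates and the efficiency bounds. Section 4 concludes, and the proofs are collected in the Appendix.

\section{Iterated Gini Covariance Matrices}

Throughout, $d\ge3$ is fixed. Constants $c,C>0$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $d$ unless stated otherwise. Matrix norms are spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the Loewner order.

\subsection{The Fixed-Point Algorithm}

Let $\bi X_m=\bi\mu+V\Lambda^{1/2}\bi Z_m$ for $m=1,\dots,n$, with $n>d$. The $\bi Z_m$ are independent and have a spherical distribution $F_0$ with a density and finite second moments. The scatter matrix is $\Sigma=V\Lambda V^T$, where $V=(\bi v_1,\dots,\bi v_d)$ is orthogonal and $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ has decreasing entries. Put $c_F=\E\|\bi Z_1-\bi Z_2\|$. The algorithm of DSW (Section 4.2) is
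\begin{equation}\label{eq:alg}
\hat\Sigma^{(0)}=I_d,\qquad
\hat\Sigma^{(k)}=\frac{d}{c_F}\binom n2^{-1}\sum_{l<m}
\frac{(\bi X_l-\bi X_m)(\bi X_l-\bi X_m)^T}
{\{(\bi X_l-\bi X_m)^T(\hat\Sigma^{(k-1)})^{-1}(\bi X_l-\bi X_m)\}^{1/2}}.
\end{equation}
Thus $\hat\Sigma^{(1)}$ is a multiple of the sample GCM, and the limit $\hat\Sigma^{(\infty)}$ is the sample TR version. We write $\hat{\bi v}_a^{(k)}$ for a unit eigenvector belonging to the $a$th largest eigenvalue of $\hat\Sigma^{(k)}$. Replacing $c_F$ by another positive constant does not change these vectors.

For positive definite $B$, define
\[
\hat\Psi(B)=\frac{d}{c_F}\binom n2^{-1}\sum_{l<m}
\frac{(\bi Z_l-\bi Z_m)(\bi Z_l-\bi Z_m)^T}{\{(\bi Z_l-\bi Z_m)^TB^{-1}(\bi Z_l-\bi Z_m)\}^{1/2}}.
\]
Then
\[
\hat\Sigma^{(k)}=V\Lambda^{1/2}\hat B_k\Lambda^{1/2}V^T,\qquad
\hat B_0=\Lambda^{-1},\qquad \hat B_k=\hat\Psi(\hat B_{k-1}).
\]
The kernel of $\hat\Psi$ is homogeneous of degree one in the spherical vector $\bi Z_l-\bi Z_m$. Hence, for every $F_0$,
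\[
\Psi(B):=\E\hat\Psi(B)=\gamma\,\E\frac{\bi N\bi N^T}{(\bi N^TB^{-1}\bi N)^{1/2}},
\qquad \gamma=\frac d{\E\|\bi N\|},
\]
where $\bi N=(N_1,\dots,N_d)^T$ is standard normal. In particular $\Psi(I_d)=I_d$, and $\Psi(OBO^T)=O\Psi(B)O^T$ for orthogonal $O$.

\subsection{Properties of One Step}

We use the complete metric of Thompson (1963) on positive definite matrices,
\[
\delta(B,B')=\inf\{s\ge0:e^{-s}B'\preceq B\preceq e^sB'\}.
\]

\begin{proposition}\label{prop:step}
(i) We have $\delta(\Psi(B),\Psi(B'))\le\delta(B,B')/2$. Almost surely the same holds for $\hat\Psi$.

(ii) Let $B=\diag(b_1,\dots,b_d)$ and $q=\bi N^TB^{-1}\bi N$. Then $\Psi(B)$ is diagonal, with entries $b_1',\dots,b_d'$ say. For $i\ne j$,
\begin{equation}\label{eq:stein}
b_i'=A_{ij}(B)+C_{ij}(B)\,b_i,\qquad b_j'=A_{ij}(B)+C_{ij}(B)\,b_j,
\end{equation}
where
\[
A_{ij}(B)=\gamma\,\E[N_i^2N_j^2q^{-1/2}],\qquad
C_{ij}(B)=\frac{\gamma\,\E[N_i^2N_j^2q^{-3/2}]}{b_ib_j}.
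\]
\end{proposition}

Part (i) is the argument of Cohen and Peng (2015). By part (ii), $b_j'/b_i'$ lies between $1$ and $b_j/b_i$. D\"urre {\em et al.} (2016) proved a shrinkage property of this kind for the spatial sign covariance matrix.

The least favorable case has one dominant principal component. Put $D(x)=\diag(1/x,1,\dots,1)$, and define $\beta$, $\varphi$ and $\rho$ by
\[
\Psi(D(x))=\beta(x)D(\varphi(x)),\qquad \rho(x)=C_{23}(D(x))/\beta(x).
\]
One step changes the condition number from $x$ to $\varphi(x)$. To first order, it multiplies small relative differences among the last $d-1$ eigenvalues by $\rho(x)$.

\begin{proposition}\label{prop:scalar}
Uniformly in $x\ge1$,
\[
\varphi(x)=\tfrac12\log x+O(1),\qquad \frac1{\rho(x)}=\frac{d+1}2\log x+O(1).
\]
Moreover $1\le\varphi(x)\le\sqrt x$, $\rho(x)\le1$ and $|\log\{(d+2)\rho(x)\}|\le2\log x$.
\end{proposition}

\section{Estimation of Principal Components}

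\subsection{Finite Sample Accuracy}

For $2^{d-1}\le\kappa\le\infty$, let $\mathcal S(\kappa)$ be the class of positive definite matrices with
\[
\lambda_{a+1}\le\lambda_a/2\quad(1\le a<d),\qquad \lambda_1/\lambda_d\le\kappa.
\]
The error of the $a$th eigenvector is $e_a^{(k)}=\min_\pm\|\hat{\bi v}_a^{(k)}\pm\bi v_a\|$. Let $\ell_0=n$ and $\ell_t=\max(1,\log\ell_{t-1})$, and put
\[
P_{n,k}=\prod_{t=1}^k\frac1{\max\{d+2,\ \frac{d+1}2\ell_t\}},\qquad
r(n,k,\kappa)=\frac1{\sqrt n}+\min\Big\{1,\frac{\kappa^{1/4}}n\Big\}P_{n,k},
\]
with $P_{n,\infty}=0$.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and let the sample come from $\mathcal N_d(\bi\mu,\Sigma)$.

(a) For each $\varepsilon>0$ there are $C$ and $n_0$, depending only on $d$ and $\varepsilon$, with the following property. For all $n\ge n_0$, $1\le k\le\infty$, $2^{d-1}\le\kappa\le\infty$ and $\Sigma\in\mathcal S(\kappa)$,
\[
\PP\Big\{\max_ae_a^{(k)}\le C\,r(n,k,\kappa)\ \text{ and }\ e_1^{(k)}\le Cn^{-1/2}\Big\}\ge1-\varepsilon.
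\]

(b) There are $c,p>0$ and $n_0$, depending only on $d$, with the following property. For all $n\ge n_0$, $1\le k\le\infty$ and $2^{d-1}\le\kappa\le\infty$, some $\Sigma\in\mathcal S(\kappa)$ has
\[
\PP\big\{e_2^{(k)}\ge c\,r(n,k,\kappa)\big\}\ge p.
\]
\end{theorem}

We summarize (a) and (b) by saying that the worst-case error over $\mathcal S(\kappa)$ has order $r(n,k,\kappa)$. The leading eigenvector suffers no loss in rate, while the second one attains the worst case.

\begin{corollary}\label{cor:rates}
In the setting of Theorem \ref{thm:main}, the following hold.

(i) For fixed $k$, the worst-case error over $\mathcal S(\infty)$ has order $(\ell_1\cdots\ell_k)^{-1}$. For the GCM this is $1/\log n$.

(ii) For fixed $k$, the worst-case error over $\mathcal S(\kappa_n)$ has order $n^{-1/2}$ if and only if $\kappa_n=O\{n^2(\ell_1\cdots\ell_k)^4\}$.

(iii) For $k$ depending on $n$, the worst-case error over $\mathcal S(\infty)$ has order $n^{-1/2}$ if and only if $k\ge k_n-O(1)$, where
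\[
k_n=\min\{k:P_{n,k}\le n^{-1/2}\}=\frac{\frac12\log n-(1+o(1))\log\log n}{\log(d+2)}.
\]
\end{corollary}

\begin{remark}\rm
The mechanism can be described informally. When $\lambda_1$ is huge, the GCM weights a pair of observations by the reciprocal of their distance along $\bi v_1$. The total weight has order $n^2\log n$, and the closest pair alone has weight of order $n^2$. A single pair therefore contributes a fraction $1/\log n$ of the information on the other eigenvectors. Later steps add errors of order $n^{-1/2}$ only, but they remove the first error slowly. The condition number runs through $\ell_1,\ell_2,\dots$, and step $t$ divides the error by a multiple of $\ell_t$.
\end{remark}

\subsection{Asymptotic Efficiency}

We now keep $\Sigma$ fixed and allow any $F_0$ as in Section 2.1. Let $\bi Z=(Z_1,\dots,Z_d)^T\sim F_0$, and let $f$ and $\sigma_g$ be the density and the Gini mean difference of $Z_1$. Let $\tau_G$ be the asymptotic variance of an off-diagonal element of the TR estimator at $F_0$ (DSW, Section 4.2). Define
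\[
\tau^*=\frac{16}{\sigma_g^2}\,\E[Z_2^2Z_3^2f(Z_1)^2]\in(0,\infty].
\]

\begin{theorem}\label{thm:eff}
Let $d\ge3$, and let $F_0$ be spherical with a density and finite second moments. Fix $1\le k<\infty$ and $i\ne j$. If $\lambda_1>\dots>\lambda_d$ and signs are chosen so that $\bi v_i^T\hat{\bi v}_i^{(k)}\ge0$, then
\[
\sqrt n\,\bi v_j^T\hat{\bi v}_i^{(k)}\to
\mathcal N\Big(0,\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\,\tau_{ij}^{(k)}(\Lambda)\Big)
\]
in distribution, where
\[
\tau_G\le\tau_{ij}^{(k)}(\Lambda)\le\tau^*.
\]
The factor $\tau_{ij}^{(k)}(\Lambda)$ tends to $\tau_G$ as $\Lambda\to I_d$. If $i,j\ge2$, it tends to $\tau^*$ as $\lambda_1\to\infty$ with the other eigenvalues fixed.
\end{theorem}

The eigenvectors of the TR estimator obey the same limit law with the factor $\tau_G$. So no finite iterate is more efficient than the TR version, and all finite iterates have the same worst case.

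\begin{corollary}\label{cor:examples}
For $d\ge3$, at the normal distribution,
\[
\tau^*=\frac2{\sqrt3},\qquad \tau_G={}_2F_1\big(\tfrac12,\tfrac12;\tfrac d2+2;\tfrac14\big).
\]
At the $t$ distribution $\mathcal T_d(\nu)$, we have $\tau^*=\infty$ for $2<\nu\le3$. For $\nu>3$, with $\mathrm B$ the beta function,
\[
\tau^*=\frac{\nu-1}{\nu-3}\cdot
\frac{\mathrm B(\frac12,\frac{3\nu}2-1)\,\mathrm B(\frac12,\frac\nu2)}{\mathrm B(\frac12,\nu-\frac12)^2}.
\]
\end{corollary}

The factor of the sample covariance matrix is $1$ at the normal distribution and $(\nu-2)/(\nu-4)$ at $\mathcal T_d(\nu)$ with $\nu>4$. Table \ref{tbl} lists the resulting efficiencies. At the normal model, $1/\tau_G$ equals $0.981$ for $d=3$ and increases with $d$. The efficiency above $98\%$ stated in the conclusion of DSW is thus valid for the TR version in these dimensions. For the eigenvectors of the GCM, the best uniform guarantee is $\sqrt3/2\approx86.6\%$.

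\begin{table}[ht]
\centering
\begin{tabular}{lccccc}\toprule
&$\mathcal T_d(5)$&$\mathcal T_d(6)$&$\mathcal T_d(8)$&$\mathcal T_d(15)$&normal\\\midrule
Worst case, any finite $k$, any $d\ge3$&1.33&1.06&0.94&0.88&0.87\\
TR version, $d=3$&2.14&1.53&1.25&1.06&0.98\\\bottomrule
\end{tabular}
\caption{Eigenvector efficiencies relative to the sample covariance matrix. The first four entries of the second row are simulated values from DSW (Table 1). The others follow from Corollary \ref{cor:examples}.}\label{tbl}
\end{table}

\section{Conclusion}

We have determined what is lost by stopping between the two Gini covariance matrices, for principal components in dimension at least three. At a fixed normal distribution, the efficiency of every iterate is at least $\sqrt3/2$, and no finite number of steps raises this bound. Over all normal distributions with separated eigenvalues, any fixed number of steps gives only a logarithmic rate. The number of steps that restores the $\sqrt n$ rate is known up to an additive constant.

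The lower bounds concern algorithm (\ref{eq:alg}) started at the identity. An affine equivariant starting value makes every iterate affine equivariant, and that case is not covered. The loss in rate requires condition numbers above $n^2$, and we have not tracked how the constants depend on $d$.

\section{Appendix}

We write $\bi Y=\bi Z_1-\bi Z_2=(Y_1,\dots,Y_d)^T$ and $\bi Y_-=(Y_2,\dots,Y_d)^T$, and similarly $\bi N_-$.

\medskip
\noindent{\bf Proof of Proposition \ref{prop:step}}.
Both maps preserve the Loewner order, and both are multiplied by $\sqrt s$ when $B$ is multiplied by $s$. This gives (i). In (ii), the off-diagonal entries vanish by sign symmetry. Gaussian integration by parts in $N_j$ gives
\[
\E[N_i^2N_j^2q^{-1/2}]=\E[N_i^2q^{-1/2}]-b_j^{-1}\E[N_i^2N_j^2q^{-3/2}],
\]
which is (\ref{eq:stein}). \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:scalar}}.
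Here $q=x(N_1^2+u^2)$ with $u=\|\bi N_-\|/\sqrt x$. For fixed $u>0$,
\begin{align*}
\E[N_1^2(N_1^2+u^2)^{-1/2}]&=\sqrt{2/\pi}+O(u),\\
\E[(N_1^2+u^2)^{-1/2}]&=\sqrt{2/\pi}\,\log(1/u)+O(1+\log_+u),\\
\E[u^2(N_1^2+u^2)^{-3/2}]&=\sqrt{2/\pi}+O(u).
\end{align*}
The last line follows by substituting $N_1=uy$, since the normal density is Lipschitz and $\int(1+y^2)^{-3/2}dy=2$. Integrate over $\bi N_-$ and use $\E[N_2^2N_3^2/\|\bi N_-\|^2]=1/(d+1)$. After multiplication by $\sqrt{\pi x/2}$, the quantities $\E[N_1^2q^{-1/2}]$, $\E[N_2^2q^{-1/2}]$ and $\E[N_2^2N_3^2q^{-3/2}]$ equal, respectively,
\[
1+O(x^{-1/2}),\qquad \tfrac12\log x+O(1),\qquad \frac1{d+1}+O(x^{-1/2}).
\]
Now $\varphi$ is the ratio of the second to the first, and $\rho$ is the ratio of the third to the second. This proves the expansions for large $x$. Continuity and positivity cover bounded $x$.

Identity (\ref{eq:stein}) gives $\varphi\ge1$ and $\rho\le1$. From $I_d/x\preceq D(x)\preceq I_d$ we get $x^{-1/2}I_d\preceq\Psi(D(x))\preceq I_d$, so $\varphi(x)\le\sqrt x$. Finally $\rho(1)=1/(d+2)$ by the moments of the uniform distribution on the sphere. The last bound then follows from $\|\bi N\|^2\le q\le x\|\bi N\|^2$. \hfill$\square$

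\medskip
The proof of Theorem \ref{thm:main} uses three lemmas.

\begin{lemma}\label{lem:prod}
Let $n\ge3$, $x_1=\log n$ and $x_{t+1}=\varphi(x_t)$. Uniformly in $n$ and $1\le k<\infty$,
\[
\prod_{t=1}^{k-1}\rho(x_t)\asymp P_{n,k}\log n .
\]
\end{lemma}

\noindent{\bf Proof}.
Suppose $|\log(x_t/\ell_t)|\le K$. Proposition \ref{prop:scalar} gives $|x_{t+1}-\ell_{t+1}/2|\le K/2+C$. Since $x_{t+1},\ell_{t+1}\ge1$, it follows that $|\log(x_{t+1}/\ell_{t+1})|\le\log(K+2C+2)$. This is at most $K$ if $K$ is a large constant. By induction, $x_t\asymp\ell_t$ uniformly in $t$.

Put $g_t=\max\{d+2,(d+1)\ell_t/2\}$. Then $1/\rho(x_t)=g_{t+1}+O(1)$ and $1/\rho(x_t)\ge1$, so
\[
|\log\{\rho(x_t)g_{t+1}\}|\le C/\ell_{t+1}.
\]
Let $T$ be the first index with $\ell_T=1$. For $t+1<T$ we have $\ell_t=e^{\ell_{t+1}}\ge2\ell_{t+1}$, so these bounds have a bounded sum over $t<T$. For $t\ge T$ we have $g_{t+1}=d+2$ and $\log x_t\le C2^{T-t}$. The last bound of Proposition \ref{prop:scalar} then gives a bounded sum over $t\ge T$. Since $g_1\asymp\log n$, the lemma follows. \hfill$\square$

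\medskip
The next lemma is a standard relative perturbation bound (compare Demmel and Veseli\'c, 1992).

\begin{lemma}\label{lem:pert}
Let $S=\diag(s_1,\dots,s_d)$ with $0<s_{a+1}\le(1-c_0)s_a$, and let $E$ be symmetric with $\|E\|$ small enough in terms of $c_0$ and $d$. With a suitable sign, the $a$th unit eigenvector $\bi u$ of $S^{1/2}(I_d+E)S^{1/2}$ satisfies
\[
u_b=\frac{\sqrt{s_as_b}}{s_a-s_b}\{E_{ab}+O(\|E\|^2)\},\qquad b\ne a.
\]
The implied constant depends only on $c_0$ and $d$.
\end{lemma}

\noindent{\bf Proof}.
By the minimax principle, the $a$th eigenvalue $\hat s$ satisfies $|\hat s/s_a-1|\le\|E\|$. Put $\bi x=S^{1/2}\bi u$. Then $\|\bi x\|^2\le\hat s/(1-\|E\|)\le2s_a$, and the eigenvector equation reads
\[
(\hat s-s_b)u_b=\sqrt{s_b}\,(E\bi x)_b .
\]
For $b\ne a$ we have $|\hat s-s_b|\ge c\max(s_a,s_b)$. Hence $|u_b|\le C\|E\|$ and $|x_b|\le C\|E\|\sqrt{s_a}$. Thus $u_a=1-O(\|E\|^2)$ and $(E\bi x)_b=\sqrt{s_a}\{E_{ab}+O(\|E\|^2)\}$. Substitution completes the proof. \hfill$\square$

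\begin{lemma}\label{lem:mom}
Let $F_0$ be standard normal, $1=\lambda_1\ge\dots\ge\lambda_d>0$ and $0\le\eta\le1$. Put
\[
w=\frac1{\max\{(\bi Y^T\Lambda\bi Y)^{1/2},\eta\}},\qquad m_a=\E[Y_a^2w],\qquad
\eta_a=\max(\sqrt{\lambda_a},\eta),
\]
and $L=\log(e/\eta_2)$.

(i) We have $m_1\asymp1$, and $m_a\asymp L$ for $a\ge2$.

(ii) If $\lambda_b\le\lambda_a/2$, then $\lambda_bm_b\le(1-c)\lambda_am_a$.

(iii) Let $U$ be a U-statistic whose symmetric kernel is bounded in absolute value by $|Y_aY_b|w/\sqrt{m_am_b}$. If $a=1$ or $b=1$, then $\operatorname{var}U\le C/n$. Otherwise
\[
\operatorname{var}U\le\frac Cn+\frac{C\log(e\eta_2/\eta_d)}{n^2\eta_2L^2}\le\frac Cn+\frac C{n^2\eta_dL^2}.
\]
\end{lemma}

\noindent{\bf Proof}.
Put $u=\max\{\eta_2\min(1,|Y_2|),\eta_d\min(1,|Y_3|)\}$. Then
\begin{equation}\label{eq:w}
\max(|Y_1|,u)\le1/w\le|Y_1|+\eta_2(1+\|\bi Y_-\|).
\end{equation}
Let $\mathcal F$ be generated by $\bi Z_1$ and the last $d-1$ coordinates of $\bi Z_2$. Given $\mathcal F$, the density of $Y_1$ is at most one. Therefore
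\begin{equation}\label{eq:cond}
\E[w\mid\mathcal F]\le C\log(e/u)\le C\{L+\log_+(1/|Y_2|)\},\qquad \E[w^2\mid\mathcal F]\le C/u.
\end{equation}
This and $|Y_1|w\le1$ give the upper bounds in (i). For the lower bounds, restrict $Y_2,\dots,Y_d$ to $[1,2]$ and integrate over $0\le Y_1\le1$, using the right side of (\ref{eq:w}). The same integration shows that $\E[Y_a^2Y_b^2w]\ge cm_a$ for $a<b$.

Since $\bi Y\sim\mathcal N_d(\bi0,2I_d)$, integration by parts in $Y_b$ gives, for $a\ne b$,
\[
m_a=\tfrac12\E[Y_a^2Y_b^2w]+\lambda_b\,\E\big[Y_a^2Y_b^2w^3\,1\{\bi Y^T\Lambda\bi Y>\eta^2\}\big].
\]
Hence $\lambda_am_a-\lambda_bm_b=\frac12(\lambda_a-\lambda_b)\E[Y_a^2Y_b^2w]$, which proves (ii).

A U-statistic with kernel $h$ satisfies
\[
\operatorname{var}U\le4n^{-1}\E(\E[h\mid\bi Z_1])^2+4n^{-2}\E h^2
\]
(Serfling, 1980, Section 5.2). If $a=1$, then $|h|\le C|Y_b|$, and the case $b=1$ is symmetric. Otherwise $|h|\le C\|\bi Y_-\|^2w/L$. Jensen's inequality and (\ref{eq:cond}) then give $\E(\E[h\mid\bi Z_1])^2\le C$ and
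\[
\E h^2\le CL^{-2}\E[\|\bi Y_-\|^4/u]\le CL^{-2}\eta_2^{-1}\log(e\eta_2/\eta_d).
\]
For the last step, use $2u/\eta_2\ge\min(1,|Y_2|)+(\eta_d/\eta_2)\min(1,|Y_3|)$ and integrate over $Y_2$ first. The second inequality in (iii) follows from $\log(ex)\le x$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}}.
We may assume $V=I_d$ and $\lambda_1=1$. Write $r=r(n,k,\kappa)$ and $\sigma=\min(1,\kappa^{1/4}/n)$. Note that $P_{n,k}\le1/\log n$, so $r\le2/\log n$.

For $k=\infty$, Proposition \ref{prop:step}(i) gives $\delta(\hat B_\infty,I_d)\le2\delta(\hat\Psi(I_d),I_d)=O_P(n^{-1/2})$. The bound does not involve $\Lambda$, so Lemma \ref{lem:pert} with $S=\Lambda$ proves (a).

Now let $k<\infty$ and fix $\varepsilon\in(0,1)$. In Steps 1--4, $n$ is large and constants may depend on $d$ and $\varepsilon$, but not on $k$, $\kappa$ or $\Lambda$. We discard four events, each of probability at most $\varepsilon$.

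\smallskip
{\em Step 1: the first iterate.}
Apply Lemma \ref{lem:mom} with $\eta=\varepsilon/n^2$, and put $B_1=(d/c_F)\diag(m_1,\dots,m_d)$. Discard the event that the first coordinates of some two $\bi Z_m$ differ by less than $\eta$. Then $\hat B_1$ coincides with the U-statistic with kernel $(d/c_F)w\bi Y\bi Y^T$, whose mean is $B_1$. Outside a second event, Chebyshev's inequality and Lemma \ref{lem:mom}(iii) give the following bounds on the entries of $B_1^{-1/2}\hat B_1B_1^{-1/2}-I_d$.

{\em Case I: $\lambda_2\ge1/n$.} Here $\eta_2\ge n^{-1/2}$ and $\eta_d\ge\eta$, so all entries are $O(n^{-1/2})$. Put $\tilde B_1=B_1$.

{\em Case II: $\lambda_2<1/n$.} Here $L\asymp\log n$ and $1/\eta_d\le n^2\sigma^2/\varepsilon$. The entries in the first row and column are $O(n^{-1/2})$, and the others are $O(n^{-1/2}+\sigma/\log n)$. Let $\tilde B_1$ be $\hat B_1$ with the off-diagonal entries of its first row and column replaced by zero.

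In both cases,
\begin{equation}\label{eq:first}
\delta(\hat B_1,\tilde B_1)\le Cn^{-1/2},\qquad \delta(\tilde B_1,B_1)\le C/\log n.
\end{equation}
Define $B_{t+1}=\Psi(B_t)$ and $\tilde B_{t+1}=\Psi(\tilde B_t)$ for $t\ge1$. The $B_t$ are diagonal and nonrandom.

\smallskip
{\em Step 2: the sampling error of the later steps.}
For a nonrandom diagonal $B$ with condition number at most $n$, let
\[
\omega(B)=\sup_{\delta(B',B)\le2}\big\|\Psi(B')^{-1/2}\hat\Psi(B')\Psi(B')^{-1/2}-I_d\big\|.
\]
We claim that $\E\,\omega(B)^2\le C/n$. Write $(B')^{-1}=B^{-1/2}WB^{-1/2}$. Then $W$ lies in a fixed smooth open set $\mathcal O$ whose closure is a compact set of positive definite matrices. Since $\Psi(B')\succeq e^{-1}\Psi(B)$, it suffices to bound, uniformly in $W$, each entry $J(W)$ of
\[
\Psi(B)^{-1/2}\{\hat\Psi(B')-\Psi(B')\}\Psi(B)^{-1/2}.
\]
On $\mathcal O$, the function $W\mapsto(\bi Y^TB^{-1/2}WB^{-1/2}\bi Y)^{-1/2}$ and its partial derivatives of order at most $d^2$ are bounded by $C(\bi Y^TB^{-1}\bi Y)^{-1/2}$. So $J$ and these derivatives of $J$ are centered U-statistics covered by Lemma \ref{lem:mom}(iii), with $\eta=0$ and a rescaled and reordered $B^{-1}$ in place of $\Lambda$. Their variances are at most $C/n$, because $\eta_d\ge n^{-1/2}$. The Sobolev inequality
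\[
\sup_{\mathcal O}J^2\le C\sum_{|\alpha|\le d^2}\int_{\mathcal O}(\partial^\alpha J)^2
\]
now proves the claim.

By Lemma \ref{lem:mom}(i) and contraction, $\delta(B_t,I_d)\le2^{1-t}(C+\log\log n)$. Thus every $B_t$ has condition number at most $n$. Put $\omega_t=\omega(I_d)$ if $\delta(B_t,I_d)\le1$, and $\omega_t=\omega(B_t)$ otherwise. There are $O(\log n)$ distinct variables among the $\omega_t$. Outside a third event, all of them are at most $1/2$.

By (\ref{eq:first}) and contraction, $\delta(\tilde B_t,B_t)\le1$. Hence $\delta(\hat\Psi(\tilde B_t),\Psi(\tilde B_t))\le2\omega_t$, and the contraction property of $\hat\Psi$ gives
\[
\delta(\hat B_{t+1},\tilde B_{t+1})\le\tfrac12\delta(\hat B_t,\tilde B_t)+2\omega_t.
\]
We have $\E\sum_{t<k}2^{t-k}\omega_t\le Cn^{-1/2}$. Outside a fourth event, therefore,
\begin{equation}\label{eq:track}
\delta(\hat B_k,\tilde B_k)\le Cn^{-1/2},\qquad \delta(\hat B_k,B_k)\le C/\log n.
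\end{equation}
Let $R(B)$ be the correlation matrix of $B$ minus $I_d$. By (\ref{eq:track}),
\begin{equation}\label{eq:R}
\|R(\hat B_k)-R(\tilde B_k)\|\le Cn^{-1/2}.
\end{equation}

{\em Step 3: how the first error is passed on.}
In Case I, $R(\tilde B_k)=0$. Consider Case II. By orthogonal equivariance, each $\tilde B_t$ is block diagonal with a lower block $H_t$ indexed by $2,\dots,d$, and the $H_t$ have a common eigenbasis. Let $h_{t,2},\dots,h_{t,d}$ be their eigenvalues in this basis, and let $\tilde B_t^\circ$ be the diagonal form of $\tilde B_t$. By (\ref{eq:stein}),
\begin{equation}\label{eq:diff}
h_{t+1,i}-h_{t+1,j}=C_{ij}(\tilde B_t^\circ)(h_{t,i}-h_{t,j}).
\end{equation}

We compare $\tilde B_t$ with the orbit $\alpha_tD(x_t)$ of $\Psi$, where $\alpha_1=x_1=\log n$, $x_{t+1}=\varphi(x_t)$ and $\alpha_{t+1}=\sqrt{\alpha_t}\,\beta(x_t)$. Lemma \ref{lem:mom}(i) and (\ref{eq:first}) give $\delta(\tilde B_1,\alpha_1D(x_1))\le C$. The matrices $D(x)$ are unchanged by the change of basis, so
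\[
\delta(\tilde B_t^\circ,\alpha_tD(x_t))\le C2^{-t}.
\]
By its definition, $C_{ij}$ is homogeneous of degree $-1/2$, and $\log C_{ij}$ is $(7/2)$-Lipschitz for $\delta$ on diagonal matrices. Hence, for distinct $i,j\ge2$,
\[
C_{ij}(\tilde B_t^\circ)=e^{O(2^{-t})}C_{23}(\alpha_tD(x_t))=e^{O(2^{-t})}\rho(x_t)\,\alpha_{t+1}/\alpha_t.
\]
Multiplying over $t<k$ and using (\ref{eq:diff}) and Lemma \ref{lem:prod}, we obtain
\begin{equation}\label{eq:spread}
|h_{k,i}-h_{k,j}|\asymp\alpha_kP_{n,k}\,|h_{1,i}-h_{1,j}|.
\end{equation}

For a symmetric matrix $H$, let $o_a(H)^2=\sum_{b\ne a}H_{ab}^2$. If $Q$ is the projection on the $a$th coordinate, then $2o_a(H)^2=\|HQ-QH\|_F^2$. In the common eigenbasis, $H_tQ-QH_t$ has entries $(h_{t,i}-h_{t,j})Q_{ij}$. So (\ref{eq:spread}) gives $o_a(H_k)\asymp\alpha_kP_{n,k}\,o_a(H_1)$. The diagonal entries of $H_k$ have order $\alpha_k$, and thus
\begin{equation}\label{eq:transfer}
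o_a(R(\tilde B_k))\asymp P_{n,k}\,o_a(H_1),\qquad a\ge2.
\end{equation}
By Step 1, $o_a(H_1)\le C(\sigma+n^{-1/2}\log n)$. Together with (\ref{eq:R}), this shows that $\|R(\hat B_k)\|\le Cr$ in Case II. In Case I we have $\|R(\hat B_k)\|\le Cn^{-1/2}$.

\smallskip
{\em Step 4: proof of (a).}
Write $\hat\Sigma^{(k)}=S^{1/2}\{I_d+R(\hat B_k)\}S^{1/2}$ with $s_a=\lambda_a(\hat B_k)_{aa}$. By (\ref{eq:stein}),
\[
(B_k)_{bb}/(B_k)_{aa}\le\max(1,m_b/m_a).
\]
Lemma \ref{lem:mom}(ii) and (\ref{eq:track}) then give $s_{a+1}\le(1-c)s_a$. Lemma \ref{lem:pert} yields $\max_ae_a^{(k)}\le C\|R(\hat B_k)\|\le Cr$. In Case I this also bounds $e_1^{(k)}$ by $Cn^{-1/2}$. In Case II, $s_2/s_1\le Cn^{-1}\log n$, so the same lemma gives
\[
e_1^{(k)}\le Cr\sqrt{n^{-1}\log n}\le Cn^{-1/2}.
\]
Replacing $\varepsilon$ by $\varepsilon/4$ proves (a).

\smallskip
{\em Step 5: proof of (b).}
Let $K\ge1$ be a constant, to be chosen below. Suppose first that $\sigma P_{n,k}\le Kn^{-1/2}$, which includes $k=\infty$. Compare $\diag(2^{d-1},\dots,2,1)$ with its rotation by the angle $n^{-1/2}$ in the first two coordinates. The two samples have Kullback--Leibler divergence at most $1/4$, and hence total variation distance at most $1/2$. Under one of them, any estimator of $\bi v_2$ has error at least $cn^{-1/2}\ge cr/(1+K)$ with probability at least $1/4$.

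Suppose now that $\sigma P_{n,k}>Kn^{-1/2}$. Then $n^{-1/2}\log n\le\sigma\le1$. Put $s=(n\sigma)^{-2}\ge n^{-2}$ and take
\[
\Sigma=\diag(1,\,2^{d-2}s^2,\,2^{d-3}s^2,\dots,s^2).
\]
For large $n$, this matrix belongs to $\mathcal S(\kappa)$ and falls under Case II. Up to the factor $d/c_F$, the entry $(\hat B_1)_{23}$ is the U-statistic $U$ with the centered kernel $h=Y_2Y_3/(\bi Y^T\Lambda\bi Y)^{1/2}$. The event $\{|Y_1|\le s,\ Y_2,\dots,Y_d\in[1,2]\}$ shows that $\E h^2\ge c/s$. Thus
\begin{equation}\label{eq:second}
\E U^2\ge\binom n2^{-1}\E h^2\ge c\sigma^2.
\end{equation}

We next show that $\E U^4\le C\sigma^4$. Since $|h|\le C\|\bi Y_-\|^2/(|Y_1|+s\|\bi Y_-\|)$, conditioning as in (\ref{eq:cond}) gives
\[
\E[|h|\mid\mathcal F]\le C(1+\|\bi Y_-\|^2)\log n,\qquad
\E[h^j\mid\mathcal F]\le Cs^{1-j}\|\bi Y_-\|^{j+1}\quad(j=2,4).
\]
Let $h_1(\bi z)=\E h(\bi z,\bi Z_2)$ and $g_{lm}=h(\bi Z_l,\bi Z_m)-h_1(\bi Z_l)-h_1(\bi Z_m)$. Then
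\[
U=\frac2n\sum_mh_1(\bi Z_m)+\binom n2^{-1}\sum_{l<m}g_{lm}.
\]
The first term has fourth moment at most $Cn^{-2}\log^4n\le C\sigma^4$.

For the second term we use an elementary case of the moment inequalities of Gin\'e {\em et al.} (2000). In the expansion of $\E(\sum g_{lm})^4$, a product has mean zero if some index occurs only once. The remaining patterns are a fourfold edge, two double edges, a triangle with one doubled edge, and a four-cycle. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
\E\Big(\sum_{l<m}g_{lm}\Big)^4
&\le C\{n^2\E g_{12}^4+n^3\E[g_{12}^2g_{13}^2]+n^4(\E g_{12}^2)^2\}\\
&\le C(n^2s^{-3}+n^4s^{-2})\le Cn^8\sigma^4.
\end{align*}
So $\E U^4\le C\sigma^4$. By (\ref{eq:second}) and the Paley--Zygmund inequality, $\PP(|U|\ge c\sigma)\ge p_0$, where $c$ and $p_0>0$ depend only on $d$.

Apply Steps 1--4 with $\varepsilon=p_0/8$. With probability at least $p_0/2$, their conclusions hold and $o_2(H_1)\ge c\sigma$. Then (\ref{eq:R}) and (\ref{eq:transfer}) give
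\[
\max_{b\ge3}|R(\hat B_k)_{2b}|\ge c\sigma P_{n,k}-Cn^{-1/2}.
\]
For this $\Sigma$, the numbers $s_2,\dots,s_d$ of Step 4 all have the same order. Lemma \ref{lem:pert} yields
\[
e_2^{(k)}\ge c\sigma P_{n,k}-Cn^{-1/2}-Cr^2.
\]
These constants do not depend on $K$. Since $r\le2\sigma P_{n,k}$ and $r\le2/\log n$, the right side is at least $cr/4$ once $K$ and $n_0$ are large. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{cor:rates}}.
For fixed $k$, $P_{n,k}$ has order $(\ell_1\cdots\ell_k)^{-1}$. This gives (i) and (ii). Let $T$ be as in the proof of Lemma \ref{lem:prod}. Then $T=o(\log\log n)$ and $\sum_{t=2}^T\log\ell_t=O(\ell_3)$. So, uniformly in $k\ge T$,
\[
\log P_{n,k}=-k\log(d+2)-(1+o(1))\log\log n.
\]
Every factor of $P_{n,k}$ is at most $1/(d+2)$, with equality from the $T$th factor on. This gives (iii). \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:eff}}.
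Take $V=I_d$, and fix $i\ne j$. For diagonal $B$, the entry $\hat\Psi(B)_{ij}$ is a centered U-statistic with influence function
\[
\psi_B(\bi z)=\frac{2d}{c_F}\,\E\frac{(z_i-Z_i)(z_j-Z_j)}{\{(\bi z-\bi Z)^TB^{-1}(\bi z-\bi Z)\}^{1/2}}.
\]

{\em Step 1: a representation in dimension $d+4$.}
The device is akin to Bochner's relation, by which a harmonic factor of degree two raises the dimension by four. Let $\bi\xi\sim\mathcal N_d(\bi0,B^{-1})$. Conditioning on $\bi\xi^T\bi y$ shows that
\[
\frac{y_iy_j}{(\bi y^TB^{-1}\bi y)^{1/2}}=\sqrt{\pi/2}\;b_ib_j\,\E[\xi_i\xi_j|\bi\xi^T\bi y|].
\]
Put $\bi y=\bi z-\bi Z$ and integrate over $\bi Z$. This replaces $|\bi\xi^T\bi y|$ by $\|\bi\xi\|\,G(\bi\xi^T\bi z/\|\bi\xi\|)$, where $G(x)=\E|x-Z_1|$ and $G''=2f$. Now average over the signs of $\xi_i$ and $\xi_j$, using
\[
\tfrac14\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'G(x+\epsilon y+\epsilon'y')=2yy'\,\E f(x+Sy+S'y'),\qquad yy'\ne0,
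\]
where $S,S'$ are independent and uniform on $[-1,1]$. Since $d/c_F=\gamma\sqrt{2/\pi}/\sigma_g$, we get, for $z_iz_j\ne0$,
\[
\psi_B(\bi z)=\frac{4\gamma}{\sigma_g}z_iz_j\,
\E\Big[\frac{b_i\xi_i^2\,b_j\xi_j^2}{\|\bi\xi\|}\,
f\Big(\frac{S\xi_iz_i+S'\xi_jz_j+\sum_{a\ne i,j}\xi_az_a}{\|\bi\xi\|}\Big)\Big].
\]

Weighting by $b_i\xi_i^2$ gives $|\xi_i|$ the law of the length of an $\mathcal N_3(\bi0,I_3/b_i)$ vector. By Archimedes' theorem, $S|\xi_i|$ is then one coordinate of that vector. The same holds for $j$. Accordingly, let $\bi\zeta$ be centered normal in $\mathbb R^{d+4}$, with covariance obtained from $B^{-1}$ by repeating its $i$th and $j$th entries three times. Let $\tilde{\bi z}$ be obtained from $\bi z$ by replacing $z_i$ and $z_j$ with three-dimensional vectors of the same lengths. Let $\Pi_B$ be the law of $\bi\zeta/\|\bi\zeta\|$ under the weight $\|\bi\zeta\|^{-1}/\E\|\bi\zeta\|^{-1}$. The same weighting shows that $A_{ij}(B)=\gamma\,\E\|\bi\zeta\|^{-1}$. Therefore
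\begin{equation}\label{eq:rep}
\psi_B=A_{ij}(B)\,\phi_{\Pi_B},\qquad
\phi_\Pi(\bi z)=\frac4{\sigma_g}z_iz_j\int f(\bi\theta^T\tilde{\bi z})\,\Pi(d\bi\theta).
\end{equation}

{\em Step 2: the iterates.}
In this proof let $B_0=\Lambda^{-1}$ and $B_{t+1}=\Psi(B_t)$. The kernel of $\hat\Psi$ and its first two derivatives in $B$ are bounded, locally in $B$, by a multiple of $\|\bi Y\|$. By sign symmetry, the derivative of $\Psi_{ij}$ at $B_t$ in a symmetric direction $E$ is $C_{ij}(B_t)E_{ij}$. Taylor's formula, the law of large numbers and Hoeffding's projection give, by induction, $\hat B_t-B_t=O_P(n^{-1/2})$ and
\[
(\hat B_{t+1})_{ij}=\frac1n\sum_m\psi_{B_t}(\bi Z_m)+C_{ij}(B_t)(\hat B_t)_{ij}+o_P(n^{-1/2}).
\]
Define $\Gamma_0=0$ and $\Gamma_{t+1}=A_{ij}(B_t)+C_{ij}(B_t)\Gamma_t$. By (\ref{eq:rep}), $(\hat B_k)_{ij}$ has influence function $\Gamma_k\phi_\Pi$, where $\Pi$ is a convex combination of $\Pi_{B_0},\dots,\Pi_{B_{k-1}}$. By (\ref{eq:stein}), the same recursion governs the eigenvalue gaps:
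\[
\lambda_i(B_k)_{ii}-\lambda_j(B_k)_{jj}=\Gamma_k(\lambda_i-\lambda_j).
\]
This holds for every pair of indices, so the order of the eigenvalues is preserved. Lemma \ref{lem:pert} now gives the stated limit law, with $\tau_{ij}^{(k)}(\Lambda)=\E\phi_\Pi(\bi Z)^2$.

\smallskip
{\em Step 3: the bounds.}
Write the density of $F_0$ as $g(\|\bi z\|^2)$. Polar coordinates in the two three-dimensional blocks give
\begin{equation}\label{eq:tau}
\E\phi_\Pi(\bi Z)^2=\frac{16}{\sigma_g^2}\int_{\mathbb R^{d+4}}
\Big\{\int f(\bi\theta^T\bi x)\,\Pi(d\bi\theta)\Big\}^2\frac{g(\|\bi x\|^2)}{(2\pi)^2}\,d\bi x .
\end{equation}
The right side is defined for every probability measure $\Pi$ on the unit sphere of $\mathbb R^{d+4}$. It is convex in $\Pi$ and invariant under rotations. By Jensen's inequality, it is at most its value at a point mass. Placing that mass on a coordinate axis outside the two blocks shows that this value is $\tau^*$.

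By averaging over rotations, (\ref{eq:tau}) is at least its value at the uniform measure $\Pi_{I_d}$. We have $A_{ij}(I_d)=(d+1)/(d+2)$, so $\phi_{\Pi_{I_d}}=(d+2)\psi_{I_d}/(d+1)$. This is the off-diagonal influence function of the TR version (DSW, Corollary 3.1), and its variance is $\tau_G$. As $\Lambda\to I_d$, each $B_t$ tends to $I_d$, and $\psi_{B_t}\to\psi_{I_d}$ in $L^2(F_0)$ by dominated convergence. So the lower bound is approached.

Finally let $i,j\ge2$ and $\lambda_1\to\infty$. By Lemma \ref{lem:mom}(i) with $\eta=0$ and induction, $\min_{a\ge2}(B_t)_{aa}/(B_t)_{11}\to\infty$ for every fixed $t$. Rescale the vector $\bi\zeta$ belonging to $B_t$ so that $\zeta_1$ has variance one. Its other coordinates $\bi\zeta_-$ then tend to zero, so $\E\|\bi\zeta\|^{-1}\to\infty$ by Fatou's lemma. On the other hand, for each $K$,
\[
\E\big[\|\bi\zeta\|^{-1}1\{|\zeta_1|\le K\|\bi\zeta_-\|\}\big]\le K.
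\]
Hence each $\Pi_{B_t}$, and therefore $\Pi$, concentrates at the two unit vectors of the first axis. For $d\ge3$,
\[
f(x)=C\int_{|x|}^\infty g(y^2)(y^2-x^2)^{(d-3)/2}y\,dy
\]
is even and nonincreasing in $|x|$, so it is continuous almost everywhere. The lower limit of the inner integral in (\ref{eq:tau}) is thus at least $f(x_1)$ for almost every $\bi x$. Fatou's lemma gives $\liminf\tau_{ij}^{(k)}(\Lambda)\ge\tau^*$. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{cor:examples}}.
In the normal case $\sigma_g^2=4/\pi$, and the outer measure in (\ref{eq:tau}) is standard normal. A Gaussian integral turns (\ref{eq:tau}) into
\[
\iint\{1-(\bi\theta^T\bi\theta')^2/4\}^{-1/2}\,\Pi(d\bi\theta)\,\Pi(d\bi\theta').
\]
A point mass gives $2/\sqrt3$. Under the uniform measure, $(\bi\theta^T\bi\theta')^2$ has the beta distribution with parameters $1/2$ and $(d+3)/2$. The binomial series then gives the hypergeometric function.

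At $\mathcal T_d(\nu)$, the conditional law of $(Z_2,Z_3)$ given $Z_1$ is a $t$ distribution with $\nu+1$ degrees of freedom. Thus $\E[Z_2^2Z_3^2\mid Z_1]$ is infinite for $\nu\le3$, and it equals $(\nu+Z_1^2)^2/\{(\nu-1)(\nu-3)\}$ for $\nu>3$. Integration by parts gives
\[
\frac{\sigma_g}4=\frac1{\nu-1}\int(\nu+x^2)f(x)^2\,dx .
\]
The formula for $\tau^*$ follows from $\int(1+x^2/\nu)^{-a}dx=\sqrt\nu\,\mathrm B(\frac12,a-\frac12)$. \hfill$\square$

\section*{References}

\begin{description}
\item Cohen, M.B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. {\em Proc. 47th ACM Symposium on Theory of Computing}, 183--192.
\item Croux, C., Dehon, C. and Yadine, A. (2010). The $k$-step spatial sign covariance matrix. {\em Adv. Data Anal. Classif.} 4, 137--150.
\item Croux, C., Ollila, E. and Oja, H. (2002). Sign and rank covariance matrices: statistical properties and application to principal components analysis. In {\em Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}. Birkh\"auser.
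\item Dang, X., Sang, H. and Weatherall, L. (2016). Gini covariance matrix and its affine equivariant version. arXiv:1610.07925.
\item Demmel, J. and Veseli\'c, K. (1992). Jacobi's method is more accurate than QR. {\em SIAM J. Matrix Anal. Appl.} 13, 1204--1245.
\item D\"urre, A., Tyler, D.E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. {\em Statist. Probab. Lett.} 111, 80--85.
\item Gerstenberger, C. and Vogel, D. (2015). On the efficiency of Gini's mean difference. {\em Stat. Methods Appl.} 24, 569--596.
\item Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In {\em High Dimensional Probability II}, 13--38. Birkh\"auser.
\item Han, F. and Liu, H. (2018). ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. {\em J. Amer. Statist. Assoc.} 113, 252--268.
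\item Magyar, A.F. and Tyler, D.E. (2014). The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions. {\em Biometrika} 101, 673--688.
\item Serfling, R. (1980). {\em Approximation Theorems of Mathematical Statistics}. Wiley.
\item Taskinen, S., Sirki\"a, S. and Oja, H. (2010). $k$-step shape estimators based on spatial signs and ranks. {\em J. Statist. Plann. Inference} 140, 3376--3388.
\item Thompson, A.C. (1963). On certain contraction mappings in a partially ordered vector space. {\em Proc. Amer. Math. Soc.} 14, 438--443.
\end{description}

\end{document}
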